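\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,xspace}
\newcommand{\prefer}{\textsc{Prefer}\xspace}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\T}{\mathcal T}
\newcommand{\tf}{\widetilde f}

\begin{document}

\title{Phantom Drift: What Online Preference Learning Infers from a User Who Never Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Personalized review summarizers keep an estimate of each user's interests and revise it after every rating. When the estimate keeps moving, it is natural to conclude that the user is changing. However, the estimate also decides what is rated next, and existing guarantees do not say where this loop leads. We ask what \prefer, a recent summarizer of this kind, infers from a user whose preferences are fixed. We show that (i) the possible limits of its estimate are exactly the profiles that give minimum weight to some aspect the user values below average, and (ii) with such an aspect held at its minimum, the product catalogue can make the other weights follow any prescribed smooth flow, to any accuracy, almost surely and from every initialization. If evidence selection is sharp enough, one catalogue does this to all users who share a disliked aspect. Four aspects are the threshold for this \emph{phantom drift}: with three, the estimate converges outside a degenerate case, while with four, six review sentences can prevent convergence. Throughout, the surrogate regret against an interior true preference is negative and linear in the horizon.
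\end{abstract}

\maketitle

\section{Introduction}
Readers of product reviews care about different things, so a useful summary depends on who is reading. The \prefer framework of Roy, Capponi and Goyal \cite{roy} describes each reader by a \emph{profile}, a probability vector over $K$ latent aspects. It selects review sentences that match the profile, collects a rating, subtracts a running baseline, and takes a step of entropic mirror descent. A main motivation is that interests drift. The method comes with a dynamic regret bound and with simulations in which the profile follows a moving target. Its authors note that the bound concerns a surrogate loss and does not imply recovery of the preferences.

However, following a user who moves is only half of what we want from a profile. It should also stay still when the user does. Otherwise a platform cannot tell a change in its customers from an effect of its own algorithm. We therefore ask: \emph{If the user never changes, what can the learned profile do?} We study this question in a setting that favors the learner. Products arrive independently from a fixed catalogue, exploration never stops, and utility is exactly linear in the learner's own aspects. We call persistent motion of the profile in this setting \emph{phantom drift}.

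We make three contributions. First, we determine exactly which profiles can be limits of the algorithm, and show that its surrogate regret against an interior preference is linearly negative (Theorem~\ref{thm:limits}). Second, we prove that phantom drift is universal: with $K$ aspects, the catalogue can impose any smooth flow of dimension $K-2$, and it can do so without knowing more about the user than one disliked aspect (Theorem~\ref{thm:universal}). Third, we show that robust phantom drift begins at exactly four aspects (Theorem~\ref{thm:three} and Corollary~\ref{cor:cycle}), and give an example small enough to check by hand.

\section{Related Work}
Feedback loops in recommendation are often studied through their effect on the user. Jiang et al.\ \cite{jiang} and Dean and Morgenstern \cite{dean} model interests that shift with the content shown, and Lankireddy et al.\ \cite{lanki} analyze such a loop by stochastic approximation. For \prefer, the available guarantee is an $O(\sqrt T)$ bound on surrogate regret for a stationary interior user \cite{roy}. \textit{These results do not describe the motion that the estimator produces by itself.}

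The update of \prefer is a covariance rule in the sense of Loewenstein and Seung \cite{loew}, and is related to REINFORCE \cite{williams}. Fr\'emaux et al.\ \cite{fremaux} observed that such rules are biased when several tasks share one reward baseline. Our constructions use this bias, with products as tasks. Lin et al.\ \cite{lin} show that softmax policy gradient can miss the optimum even when rewards are linear in the features. \textit{These works identify failures, whereas we determine all possible limits and show that the bias can generate any flow.}

Particular cycles are known for other learners. Chen et al.\ \cite{chen} obtain oscillations in iterative alignment from cyclic preferences. Satpathy \cite{satpathy} constructs a Markov decision problem in which coarse Q-learning almost surely approaches a cycle from every prior, and shows that two valuation classes with a constant menu always converge. There, the learner pools states with different payoffs and its actions affect later states. \textit{Our user has a well-specified linear utility, and products arrive independently of the learner.}

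Universality theorems go back to Smale \cite{smale}, from whom we borrow the idea of placing the target flow on an attracting set. The closest result for learning is by Andrade et al.\ \cite{andrade}. They approximate any flow over a finite horizon by deterministic replicator dynamics, started on an embedded submanifold, in a game whose number of actions depends on the target and the accuracy. \textit{Our result holds for a noisy discrete algorithm, almost surely and from every initial state, and the learner's dimension does not depend on the accuracy.} Only the catalogue grows. Our tools are standard: the ODE method \cite{benaim,kushner}, avoidance of unstable equilibria \cite{pemantle}, density of ridge functions \cite{leshno,pinkus}, and Morse theory \cite{milnor}.

\section{Problem Setup}
We use the Gumbel extractor, the moving-average baseline and the controlled feedback model of \cite{roy}. Write $\Delta$ for the probability simplex in $\mathbb R^K$, $u=\one/K$ for its center, and $\sigma(x)=1/(1+e^{-x})$.

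\textit{Catalogue.} A catalogue is a finite set of products with positive arrival probabilities. Each product has finitely many sentences, with aspect memberships $\phi_i\in\Delta$, lengths and pairwise similarities. One product is drawn independently in each round.

\textit{Evidence selection.} The profile $v_t$ lies in $\Delta_\delta=\{v\in\Delta:\min_k v_k\ge\delta\}$, where $0<\delta<1/K$. Sentences are drawn one at a time until no more fit the budgets. A feasible sentence $i$ is drawn with probability proportional to
\[
\exp\bigl(\beta_t[\lambda\ip{v_t}{\phi_i}-(1-\lambda)\kappa_i]\bigr),
\]
where $\lambda\in(0,1]$ and $\kappa_i$ is its largest similarity to a sentence already drawn, or zero at the first draw. The evidence profile $z_t\in\Delta$ is the uniform or rank-weighted average of the selected memberships. The schedule $\beta_t$ of \cite{roy} reaches its cap $\beta_{\max}$ after finitely many rounds. Our statements are asymptotic and allow any initial state, so we ignore those rounds and set $\beta=\lambda\beta_{\max}$. Then $z_t$ takes finitely many values, whose probabilities are positive analytic functions of $v_t$. We write $\E_v$ and $\Cov_v$ for moments under the profile $v$.

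In the catalogues we construct, each sentence fills the token budget. A summary is then one sentence, drawn with probability proportional to $e^{\beta\ip{v_t}{\phi_i}}$.

\textit{Stationary user.} The user has a fixed preference $w\in\Delta$ and reports $f_t=\sigma(\gamma(\ip w{z_t}+\epsilon_t-1/K))$, where $\gamma>0$ and the $\epsilon_t$ are i.i.d.\ centered Gaussians of positive variance. We use only three consequences. The rating lies in $[0,1]$. Its conditional mean is $h(\ip w{z_t})$ for a smooth $h$ with $h'>0$. Its conditional variance is at least some $\sigma_0^2>0$. The catalogue is \emph{informative} if two possible summaries have different utilities $\ip wz$.

\textit{Update and surrogate regret.} Start from any $v_1\in\Delta_\delta$ and $b_1\in[0,1]$. Let $\tf_t=f_t-b_t$ and $b_{t+1}=b_t+\rho\tf_t$, where $\rho\in(0,1]$. With $\eta_t=\eta_0/\sqrt{1+c_\eta t}$ and $\eta_0,c_\eta>0$, the projected mirror-descent step is
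\begin{equation}\label{eq:update}
v_{t+1,k}=\max\bigl\{\delta,\;v_{t,k}\,e^{\eta_t(\tf_tz_{t,k}-\chi_t)}\bigr\},
\end{equation}
where $\chi_t$ makes the coordinates sum to one. The surrogate regret of \cite{roy} is $R_T=\sum_{t\le T}\tf_t\ip{w-v_t}{z_t}$.

\section{Phantom Drift: Our Results}
All parameters above are arbitrary and fixed unless stated otherwise. The proofs are in Appendix~\ref{app:proofs}.

\subsection{The Mean Update}
The baseline adapts faster than the profile, so on average the step $\tf_tz_t$ acts as the field
\[
F(v)=\Cov_v\bigl(h(\ip wz),\,z\bigr).
\]
This field is analytic and orthogonal to $\one$. Since $h$ is strictly increasing, an informative catalogue satisfies
\begin{equation}\label{eq:law}
\ip{w-u}{F(v)}=\Cov_v\bigl(h(\ip wz),\ip wz\bigr)\ge\iota
\end{equation}
for all $v\in\Delta$, with a constant $\iota>0$. The user thus pushes the profile in one direction, and the push does not vanish at $v=w$.

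For one-sentence summaries, the law of total covariance writes $F$ as $\beta^{-1}\nabla_v\E_vh(\ip wz)$ plus the covariance, across products, between mean rating and mean evidence. The first term is a policy gradient. The second arises because products share a baseline, and it need not be a gradient.

\subsection{Which Profiles Can Be Learned}
Define the facets $\Gamma_j=\{v\in\Delta_\delta:v_j=\delta\}$, and let
\[
\Gamma(w)=\bigcup_{j:\,w_j<1/K}\Gamma_j .
\]

\begin{theorem}\label{thm:limits}
Let $w\ne u$ and $w_{\min}=\min_kw_k$.

\emph{(i)} For every informative catalogue, almost surely,
\[
\liminf_{T\to\infty}\frac{|\{t\le T:v_t\in\Gamma(w)\}|}{T}\ge\frac{2\iota}{\|w-u\|_1}.
\]
In particular, if $v_t$ converges, its limit lies in $\Gamma(w)$.

\emph{(ii)} If also $w_{\min}>\delta$, then almost surely
\[
\limsup_{T\to\infty}\frac{R_T}{T}\le-\iota\,\frac{w_{\min}-\delta}{1/K-w_{\min}}<0 .
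\]

\emph{(iii)} Conversely, for every $v^*\in\Gamma(w)$ there is an informative catalogue for which $v_t\to v^*$ almost surely, from every initial state.
\end{theorem}

Without knowledge of the catalogue, a limiting profile therefore certifies one fact: at least one of its aspects at the floor $\delta$ is valued below average. For example, the user $w=(0.90,0.06,0.04)$ can be learned as $(\delta,\delta,1-2\delta)$. When $w_{\min}>\delta$, part (i) makes the estimation error $\sum_{t\le T}\|v_t-w\|_1$ linear in $T$ on \emph{every} informative catalogue. Part (ii) sharpens the $O(\sqrt T)$ regret bound to $-\Theta(T)$ on those same runs.

\subsection{Which Motions Can Be Imposed}
We next allow the profile to keep moving. A \emph{target} on $\Gamma_j$ is a pair $(N,X)$. Here $N$ is a nonempty compact smooth $(K-2)$-dimensional submanifold with boundary in the relative interior of $\Gamma_j$, and $X$ is a smooth vector field on $N$ that points strictly inward along $\partial N$.

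Let $s_t=\sum_{i<t}\eta_i$, and let $V$ be the piecewise linear path with $V(s_t)=v_t$. Let $\Lambda$ be the set of limit points of $(v_t)$, and $\pi$ the nearest-point map onto $\Gamma_j$. A catalogue \emph{imposes $(N,X)$ on $w$ within $\varepsilon$} if there are $c>0$ and an inward-pointing field $\widetilde X$ with $\|\widetilde X-X\|_{C^1(N)}<\varepsilon$ such that the following holds. From every initial state, almost surely, $\Lambda$ lies in the relative interior of $N$ and
\[
\lim_{s\to\infty}\ \sup_{0\le r\le S}\bigl|V(s+r)-\Psi_{cr}(\pi V(s))\bigr|=0
\]
for all $S>0$, where $\Psi$ is the flow of $\widetilde X$.

\begin{theorem}\label{thm:universal}
Let $K\ge3$, let $(N,X)$ be a target on $\Gamma_j$, and let $\varepsilon>0$.

\emph{(i)} For every $\beta>0$ and every $w$ with $w_j<1/K$, some catalogue with at most two sentences per product imposes $(N,X)$ on $w$ within $\varepsilon$.

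\emph{(ii)} For every $\alpha_0>0$ and all sufficiently large $\beta$, a single catalogue imposes $(N,X)$ within $\varepsilon$ on every $w$ with $w_j\le1/K-\alpha_0$.

Both conclusions persist under small changes to $w$, the memberships and the arrival probabilities.
\end{theorem}

The proof treats a two-sentence product as a sigmoid neuron. The difference between its sentences gives the input weights, and their common position gives the output weights. A catalogue is then a network with one hidden layer. The push in Eq.~\eqref{eq:law} is absorbed by the floor at aspect $j$, which leaves the other coordinates to the network.

In part (ii), users who agree only in caring little about aspect $j$ all receive nearly the same flow, up to its speed. For $K=5$ the target may be a rescaled Lorenz system on an absorbing ellipsoid. For periodic targets we can identify the limit set itself.

\begin{corollary}\label{cor:cycle}
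Let $K\ge4$, $w_j<1/K$ and $\varepsilon>0$, and take any smooth simple closed curve in the relative interior of $\Gamma_j$. For some catalogue, from every initial state and almost surely, $\Lambda$ is a simple closed curve within Hausdorff distance $\varepsilon$ of the given one, and the profile travels around it $\Theta(\sqrt T)$ times in $T$ rounds.
\end{corollary}

The curve may pass near every vertex of $\Gamma_j$. The inferred favorite aspect then runs through $K-1$ different aspects forever.

\subsection{How Many Aspects Are Needed}
Planar flows can cycle, so three aspects might seem enough. Eq.~\eqref{eq:law} rules this out, even for paths that alternate between the interior and the boundary.

\begin{theorem}\label{thm:three}
Let the catalogue be informative. If $K=2$ and $w_1>w_2$, then $v_t\to(1-\delta,\delta)$ almost surely. If $K=3$, then $v_t$ converges almost surely, unless on some edge $\Gamma_k$ the two coordinates of $F$ other than $F_k$ agree identically.
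\end{theorem}

The exception is degenerate. For $w\ne u$ and at least two products, the memberships that give rise to it have measure zero (Appendix~\ref{app:three}).

\section{Case Study: Six Review Sentences}
Theorem~\ref{thm:universal} may need many products, but non-convergence does not. Take $K=4$, $w=(0.3,0.3,0.3,0.1)$ and $\theta=1/(1+\beta)$. There are three equally likely products, indexed cyclically by $i\in\{1,2,3\}$, each with the two sentences
\[
(1-\theta)u+\theta e_i,\qquad (1-\theta)u+\theta\bigl(\tfrac34e_{i+1}+\tfrac14e_4\bigr).
\]
The user prefers the first sentence of every product.

\begin{proposition}
For this catalogue, from every initial state, $v_t$ almost surely does not converge.
\end{proposition}
\begin{proof}
The first sentence of product $i$ is selected with probability $p_i=\sigma(l_i)$, where $l_i=\beta\theta(v_i-\frac34v_{i+1}-\frac14v_4)\in[-1,1]$. Let $\bar p$ be the mean of the $p_i$ and $q=\frac34\bar p/(1-\bar p)$. Utility takes only two values, so for a smooth $C(v)>0$,
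\[
F_i=C\,(p_i+qp_{i-1}-q)\quad(i\le3),\qquad F_4=-\tfrac34C\bar p .
\]
By Lemma~\ref{lem:flow}, a limit of $v_t$ must be a rest point, which means that $F_k=\max_iF_i$ whenever $v_k>\delta$. Since $F_4<0$ and the coordinates of $F$ sum to zero, rest points lie in $\Gamma_4$. There the mean of the $l_i$ is $\beta\theta(1-4\delta)/12\in[0,\frac1{12}]$. The bound $|\sigma(x)-\frac12-\frac x4|\le|x|^3/48$ gives $\bar p\in[\frac{23}{48},\frac{26}{48}]$, so $q\in[0.69,0.89]$.

\textit{(1) The boundary of $\Gamma_4$.} Suppose $v_3=\delta$, and put $x_i=v_i-\delta$. Then
\[
l_2-l_3=\beta\theta(x_2+\tfrac34x_1)>0,\quad l_1-l_3=\beta\theta(\tfrac74x_1-\tfrac34x_2),
\]
so $|l_1-l_3|\le\frac73(l_2-l_3)$. On $[-1,1]$, $\sigma'$ varies by a factor less than $1.3$. Hence $|p_1-p_3|\le3.04(p_2-p_3)$. As $0.31\cdot3.04<1$,
\[
F_2-F_1=C\bigl[(p_2-p_3)-(1-q)(p_1-p_3)\bigr]>0 .
\]
A rest point with $v_3=\delta$ thus has $v_1=\delta$, and by cyclic symmetry also $v_2=\delta$. This is impossible.

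\textit{(2) The interior of $\Gamma_4$.} Here a rest point has $F_1=F_2=F_3$. Since $0<q<1$, the $p_i$ are equal, and hence so are $v_1,v_2,v_3$. At this point $F_1>F_4$. The linearization along $\Gamma_4$ is a positive multiple of $(I+qS)(I-\frac34S^{-1})$, where $S$ is the cyclic shift, with eigenvalues $e^{\pm2\pi\mathrm i/3}$. Both eigenvalues of this product have real part $\frac{11}8-\frac54q>0$. By Lemma~\ref{lem:unstable}, convergence to this point has probability zero.
\end{proof}

\section{Conclusion}
We determined what \prefer can infer from a user who never changes. The user forces the profile to return to the floor on a below-average aspect. On that floor the catalogue can choose any limit and, from four aspects on, can sustain any prescribed smooth motion up to arbitrarily small error. Movement of the profile is therefore not by itself evidence of changing preferences, and low surrogate regret is not evidence of an accurate profile. The cause is the choice of baseline. If $h$ is known, replacing $b_t$ by the predicted rating $h(\ip{v_t}{z_t})$ gives the classical matching-loss update \cite{helmbold}, whose mean field vanishes at $w$ and has nonnegative inner product with $w-v$.

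\appendix
\section{Components of the Analysis}
\subsection{From the Update to the Mean Flow}
Logarithms and square roots of vectors are taken coordinatewise. Eq.~\eqref{eq:update} can be written as
\begin{equation}\label{eq:log}
\log v_{t+1}-\log v_t=\eta_t(\tf_tz_t+\nu_t-\chi_t\one),
\end{equation}
where $\nu_t\ge0$, and $\nu_{t,k}=0$ unless $v_{t+1,k}=\delta$. Since the coordinates sum to one, $\chi_t$ lies between the smallest and largest coordinates of $\tf_tz_t$. Hence $|\chi_t|\le1$, $\nu_{t,k}\le1$ and $\|\log v_{t+1}-\log v_t\|_\infty\le\eta_t$. Dropping the maximum in Eq.~\eqref{eq:update} and using Jensen's inequality also gives $\chi_t\ge\ip{v_t}{\tf_tz_t}$.

Let $\bar z(v)=\E_vz$ and $M_t=\tf_t(z_t-\bar z(v_t))-F(v_t)$. The $M_t$ are bounded martingale differences, and
\begin{equation}\label{eq:split}
\tf_tz_t=F(v_t)+M_t+\rho^{-1}(b_{t+1}-b_t)\bar z(v_t).
\end{equation}

\begin{lemma}[Averaging]\label{lem:avg}
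Let $\psi:\Delta_\delta\to\mathbb R^K$ be Lipschitz and $d_t=\ip{\psi(v_t)}{\tf_tz_t-F(v_t)}$. Almost surely there is $C<\infty$ such that, for all $n\le m$,
\[
\Bigl|\sum_{t=n}^md_t\Bigr|+\frac1{\eta_n}\Bigl|\sum_{t=n}^m\eta_td_t\Bigr|\le C\sqrt{(m-n+1)\log(m+1)} .
\]
\end{lemma}
\begin{proof}
Consider the first sum and use Eq.~\eqref{eq:split}. By Azuma's inequality, for a large constant $C$ its martingale part exceeds the bound with probability at most $2m^{-3}$. A union bound over $n$ and the Borel--Cantelli lemma handle this part. The sequence $\ip{\psi(v_t)}{\bar z(v_t)}$ has increments $O(\eta_t)$. Summation by parts therefore bounds the baseline part by $O(1+\sum_{t=n}^m\eta_t)=O(\sqrt{m-n+1})$. The second sum follows from the first by Abel summation, because $\eta_t$ decreases.
\end{proof}

A \emph{trajectory} is a Lipschitz path in $\Delta_\delta$ that satisfies, at almost every time,
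\begin{equation}\label{eq:ode}
\begin{gathered}
\tfrac{d}{ds}\log v=F(v)+\nu-\chi\one,\\
\nu\ge0,\qquad \nu_k(v_k-\delta)=0,\qquad|\chi|\le1 .
\end{gathered}
\end{equation}
Since $\sum_k\dot v_k=0$, we have $\chi=\ip v{F+\nu}$. A point is a rest point exactly when $F_k=\max_iF_i$ for every $k$ with $v_k>\delta$.

\begin{lemma}[Mean flow]\label{lem:flow}
The trajectories form a continuous semiflow $\Phi$ on $\Delta_\delta$. Almost surely, for all $S>0$,
\begin{equation}\label{eq:apt}
\lim_{s\to\infty}\ \sup_{0\le r\le S}|V(s+r)-\Phi_r(V(s))|=0 .
\end{equation}
Moreover, almost surely:

\emph{(a)} $\Lambda$ is compact and connected, and $\Phi_s(\Lambda)=\Lambda$ for all $s\ge0$;

\emph{(b)} if $U$ is relatively open in $\Lambda$ and $\Phi_S(\overline U)\subset U$ for some $S>0$, then $U=\varnothing$ or $U=\Lambda$.
\end{lemma}
\begin{proof}
For two trajectories, consider the unit vectors $x=\sqrt v$ and $x'=\sqrt{v'}$. Eq.~\eqref{eq:ode} gives
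\begin{align*}
\tfrac d{ds}|x-x'|^2={}&\textstyle\sum_k(x_k-x_k')\bigl(x_kF_k(v)-x_k'F_k(v')\bigr)\\
&-\tfrac{\chi+\chi'}2|x-x'|^2+\sqrt\delta\,\ip{x-x'}{\nu-\nu'} .
\end{align*}
The last term is nonpositive and the others are $O(|x-x'|^2)$. Gronwall's inequality gives uniqueness and Lipschitz dependence on the initial point.

Interpolate $\log v_t$, $\sum_{i<t}\eta_i\nu_i$ and $\sum_{i<t}\eta_i\chi_i$ linearly in the clock $s$. These paths are uniformly Lipschitz. Along any sequence of time shifts tending to infinity, a subsequence of the shifted paths converges locally uniformly, once the two sums are reset to zero at the start. A window of clock length $S$ beginning at round $n$ has $O(\sqrt n)$ rounds. By Lemma~\ref{lem:avg}, replacing $\tf_tz_t$ by $F(v_t)$ on it costs $O(n^{-1/4}\sqrt{\log n})$. So the limit satisfies the integrated form of the differential equation. On a compact interval where the limit has $v_k>\delta$, the corresponding $\nu_{t,k}$ eventually vanish. The limit is thus a trajectory. The same argument, with $F(v_t)$ in place of $\tf_tz_t$ and a constant step tending to zero, gives a trajectory from every point. Uniqueness and continuity now yield Eq.~\eqref{eq:apt}.

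Eq.~\eqref{eq:apt} says that $V$ is an asymptotic pseudotrajectory of $\Phi$. The limit set of a precompact asymptotic pseudotrajectory is compact, connected and invariant, and the restricted semiflow has no proper attractor \cite[Theorem~5.7 and Proposition~5.3]{benaim}. A nonempty $U$ as in (b) contains an attractor \cite[Lemma~5.2]{benaim}. This proves (a) and (b).
\end{proof}

\subsection{Motion on a Facet}
Fix $j$. Let $\T=\{x:\ip x\one=0,\ x_j=0\}$ be the tangent space of $\Gamma_j$, and $\Pi$ the orthogonal projection onto $\T$. Let $a=u-e_j$. Then $\Pi a=0$, $a_k-a_j=1$ for $k\ne j$, and $\ip va=1/K-\delta$ on $\Gamma_j$. For $v\in\Gamma_j$, define an invertible linear map $H(v):\T\to\T$ by
\[
(H(v)x)_k=v_k\bigl(x_k-\ip vx/(1-\delta)\bigr),\qquad k\ne j .
\]
We say that $F$ \emph{pins} $j$ if $F_j<\min_{k\ne j}F_k$ throughout $\Delta_\delta$. In that case $F\ne0$, so the catalogue is informative.

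\begin{lemma}[Pinning]\label{lem:pin}
If $F$ pins $j$, then $\Lambda\subset\Gamma_j$ almost surely, and every solution of $\dot v=H(v)\Pi F(v)$ that stays in $\Gamma_j$ is a trajectory.
\end{lemma}
\begin{proof}
While $v_j>\delta$, we have $\frac d{ds}\log v_j\le F_j-\ip vF$, which is uniformly negative. All trajectories therefore lie in $\Gamma_j$ after a common finite time, and $\Lambda$ is invariant. For the second claim, take $\chi=\sum_{k\ne j}v_kF_k/(1-\delta)$ and $\nu=(\chi-F_j)e_j$ in Eq.~\eqref{eq:ode}.
\end{proof}

The next lemma is a version of Pemantle's principle \cite{pemantle}. We prove it directly because the floor is active and $\sum\eta_t^2=\infty$.

\begin{lemma}[Unstable rest points]\label{lem:unstable}
Let $v^*$ lie in the relative interior of $\Gamma_j$, with $F_j(v^*)<\min_{k\ne j}F_k(v^*)$. Suppose that $v^*$ is a hyperbolic zero of $H\Pi F$ with an eigenvalue of positive real part. Then the event $E=\{v_t\to v^*\}$ has probability zero.
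\end{lemma}
\begin{proof}
Use the coordinates $x=\Pi(\log v-\log v^*)$ and $y=\log(v_j/\delta)$. On the facet, $\dot v=H\Pi F$ becomes $\dot x=\Pi F$. Hence $\Pi F=Jx+O(|x|^2+y)$, where $J$ is hyperbolic with a nontrivial unstable subspace. Constants in estimates on $E$ may be random.

\textit{(1) Distance to the facet.} Let $\Sigma_{n,m}=\sum_{t=n}^m\eta_t\ip{e_j-v_t}{\tf_tz_t}$. Since $\chi_t\ge\ip{v_t}{\tf_tz_t}$, we have $y_{t+1}\le\max\{0,y_t+\Sigma_{t,t}\}$. Iterating from $n_0=\lceil m/2\rceil$ gives
\[
y_{m+1}\le\max\Bigl\{0,\ y_{n_0}+\Sigma_{n_0,m},\ \max_{n_0<n\le m}\Sigma_{n,m}\Bigr\}.
\]
Near $v^*$ we have $\ip{e_j-v}{F(v)}\le-c_1<0$. On $E$, for large $m$ and $n_0\le n\le m$, Lemma~\ref{lem:avg} gives $\Sigma_{n,m}\le\eta_m(-c_1l+C\sqrt{l\log m})$ with $l=m-n+1$. This bound is at most $O(\eta_m\log m)$, and it tends to $-\infty$ for $n=n_0$. Thus $y_t=O(\eta_t\log t)$ on $E$.

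\textit{(2) Removing the baseline.} Let $\tilde x_t=x_t-\rho^{-1}\eta_tb_t\Pi\bar z(v_t)$. On $E$, only the floor at $j$ is eventually active, and $\Pi e_j=\Pi\one=0$. The sequence $\eta_t\bar z(v_t)$ has increments $O(\eta_t^2)$. Eqs.~\eqref{eq:log} and \eqref{eq:split} therefore give, on $E$,
\[
\tilde x_{t+1}=\tilde x_t+\eta_t(J\tilde x_t+\Pi M_t+r_t),\quad |r_t|=O(|\tilde x_t|^2+\eta_t\log t).
\]

\textit{(3) A quadratic form.} Split $x=x^++x^-$ into unstable and stable parts, and put
\[
Q(x)=\int_0^\infty\bigl(|e^{-sJ}x^+|^2-\theta\,|e^{sJ}x^-|^2\bigr)\,ds .
\]
Then $\ip{\nabla Q(x)}{Jx}=|x^+|^2+\theta|x^-|^2$. The vector $(\Pi z)^+$ is not the same for all summaries, since otherwise $(\Pi F)^+$ would vanish identically. By compactness, $\E_v|(\Pi(z-\bar z(v)))^+|^2$ is bounded below by a positive constant. Let $\E_t$ denote expectation given the past. Conditioning on $z_t$ shows that $\E_t|(\Pi M_t)^+|^2$ is at least $\sigma_0^2$ times that constant. We may therefore fix $\theta>0$ so small that $\E_tQ(\Pi M_t)\ge c_2>0$ for all $t$.

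Define the martingale differences
\[
\xi_t=\eta_t\ip{\nabla Q(\tilde x_t)}{\Pi M_t}+\eta_t^2\bigl(Q(\Pi M_t)-\E_tQ(\Pi M_t)\bigr),
\]
and let $A_t=\eta_t|\tilde x_t|^2+\eta_t^2$. On $E$ we have $\tilde x_t\to0$. Since $2\eta_t^{3/2}|\tilde x_t|\le A_t$, it follows that $\eta_t|\tilde x_t||r_t|=o(A_t)$. Expanding $Q$ gives, on $E$ and for large $t$,
\[
Q(\tilde x_{t+1})-Q(\tilde x_t)\ge c_3A_t+\xi_t
\]
with $c_3>0$. Now $\E_t\xi_t^2=O(A_t)$ and $\sum_tA_t=\infty$. The martingale strong law gives $\sum_{t\le T}\xi_t=o(\sum_{t\le T}A_t)$ almost surely. Hence $Q(\tilde x_t)\to\infty$ almost surely on $E$. As $\tilde x_t$ is bounded, $E$ has probability zero.
\end{proof}

\subsection{Catalogues as Neural Networks}
Let $G:\Gamma_j\to\T$ be smooth. A catalogue \emph{$\varepsilon$-realizes $G$ for $w$} if $F$ pins $j$ and $\|c^{-1}\Pi F-G\|_{C^1(\Gamma_j)}<\varepsilon$ for some $c>0$. This condition is open in $w$, the memberships and the arrival probabilities. We first recall the density argument of \cite{leshno,pinkus} in the form we need.

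\begin{lemma}[Density]\label{lem:dense}
For any nonempty open $\mathcal D\subset\one^\perp$, the functions $v\mapsto\sigma(\ip vD)$ with $D\in\mathcal D$ span a dense subspace of $C^1(\Gamma_j)$.
\end{lemma}
\begin{proof}
Suppose a continuous linear functional $\ell$ annihilates them. The map $D\mapsto\ell(\sigma(\ip\cdot D))$ is real analytic, so it vanishes on all of $\one^\perp$. Since $\ip\cdot a$ is a nonzero constant on $\Gamma_j$, we get $\ell(\sigma(b+\tau\ip\cdot d))=0$ for all $b,\tau\in\mathbb R$ and $d\in\T$. Differentiate $n$ times at $\tau=0$, choosing $b$ with $\sigma^{(n)}(b)\ne0$. Then $\ell(\ip\cdot d^n)=0$. These powers span the polynomials on $\Gamma_j$, which are dense in $C^1(\Gamma_j)$. So $\ell=0$.
\end{proof}

\begin{lemma}[One user]\label{lem:one}
Let $w_j<1/K$ and $\beta>0$. For all $G$, $\varepsilon>0$ and $v^*\in\Gamma_j$, some catalogue with at most two sentences per product $\varepsilon$-realizes $G$ for $w$, with $c^{-1}\Pi F(v^*)=G(v^*)$.
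\end{lemma}
\begin{proof}
Put $\alpha=\ip wa=1/K-w_j>0$. We describe a sentence by its offset $y=\phi-u\in\one^\perp$, which is admissible if $\|y\|_\infty<1/K$. Let $r(y)=h(1/K+\ip wy)-h(1/K)$. This has the sign of $\ip wy$.

By Lemma~\ref{lem:dense}, there is a network
\[
G_0(v)=X_0+\sum_{i=1}^nX_i\,\sigma(\beta\ip v{D_i})
\]
with $\|G_0-G\|_{C^1}<\varepsilon/2$, where $X_i\in\T$, $D_i\in\one^\perp$, $\ip w{D_i}>0$ and $\|D_i\|_\infty<\alpha/(4K)$. Starting from a finer approximation and adjusting $X_0$, we also arrange $G_0(v^*)=G(v^*)$. Fix a small $\theta>0$, and form the following products with positive weights $m_p$.

\textit{(1) Neurons.} For $1\le i\le n$, let
\[
y_i=\theta X_i+\alpha^{-1}\ip w{D_i-\theta X_i}\,a .
\]
Product $i$ has the offsets $y_i$ and $y_i-D_i$, and weight $1/(\theta r(y_i))$. Here $\Pi y_i=\theta X_i$ and $\ip w{y_i}=\ip w{D_i}$. Hence $r(y_i)>0$ and $r(y_i-D_i)=0$. The first sentence is selected with probability $\sigma(\beta\ip v{D_i})$.

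\textit{(2) Constant.} One product has the single offset $y_0=\theta X_0+a/(2K)$ and weight $1/(\theta r(y_0))$.

\textit{(3) Anchors.} Two products have the single offsets $\pm a/(2K)$ and weights $m_\pm$.

For small $\theta$, all offsets are admissible and $r(y_0)>0$. Let $A(v)$, $\bar r(v)$ and $\bar y(v)$ be the sums over products of $m_p$ times the within-product expectations of $r(y)y$, $r(y)$ and $y$. By construction $\Pi A=G_0$. Write $\mu_\pm=m_\pm|r(\pm a/(2K))|$. The anchors contribute $(\mu_++\mu_-)a/(2K)$ to $A$ and $\mu_+-\mu_-$ to $\bar r$. Choose the difference so that $\bar r(v^*)=0$, and the sum so large that $\mu_\pm>0$ and $A_j<\min_{k\ne j}A_k$ on $\Delta_\delta$.

Finally, give product $p$ the probability $cm_p$. Give the remaining probability to a product whose only offset is $0$. Then
\[
F=\Cov_v(r(y),y)=cA-c^2\,\bar r\,\bar y ,
\]
and all claims hold for small $c>0$.
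\end{proof}

\begin{lemma}[Many users]\label{lem:many}
For all $G$ and $\varepsilon,\alpha_0>0$, and all sufficiently large $\beta$, one catalogue $\varepsilon$-realizes $G$ for every $w$ with $\alpha:=1/K-w_j\ge\alpha_0$.
\end{lemma}
\begin{proof}
Choose $G_0=\sum_{i=1}^nX_i\sigma(\ip v{D_i})$, with $X_i\in\T$, within $\varepsilon/2$ of $G$ in $C^1$. For a large integer $m$, put $\tau=(\log m)/(1/K-\delta)$. Now describe a sentence by $y=\beta(\phi-u)$, so that selection probabilities do not depend on $\beta$. Take $2n+2$ equally likely products:
\begin{itemize}
\item for each $i$, one with the sentence $X_i+\tau a$ and $m$ copies of $X_i-D_i$;
\item for each $i$, one with $m$ copies of $-X_i-\tau a$ and the sentence $-X_i-D_i$;
\item two with the single sentences $\pm\tau a$.
\end{itemize}
Write the selected sentence as $y=\zeta\tau a+y'$, where $\zeta\in\{0,\pm1\}$ and $y'$ ranges over a finite set independent of $m$. On $\Gamma_j$ we have $e^{\tau\ip va}=m$. In both products of index $i$, the event $\zeta\ne0$ then has probability $\sigma(\ip v{D_i})$. So on $\Gamma_j$ the law of $(\zeta,y')$ does not depend on $m$, $\E_v\zeta=0$, and $\E_v[\zeta y']=G_0/(n+1)$. The two one-sentence products ensure $\operatorname{Var}_v\zeta\ge1/(n+1)$ for every $v$.

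Let $F^\infty=\Cov_v(\ip wy,y)$. Since $\ip wy=\zeta\tau\alpha+\ip w{y'}$, we have, uniformly in $w$ as $m\to\infty$,
\begin{align*}
\Pi F^\infty&=\tau\alpha\,G_0/(n+1)+O(1)&&\text{in }C^1(\Gamma_j),\\
F^\infty&=\tau^2\alpha\operatorname{Var}_v(\zeta)\,a+O(\tau)&&\text{on }\Delta_\delta .
\end{align*}
Fix $m$ so large that $F^\infty$ meets both conditions of $\varepsilon$-realization with a margin, for all $\alpha\ge\alpha_0$. As $\beta\to\infty$, all sentences become admissible, and $\beta^2F\to h'(1/K)F^\infty$ in $C^1(\Delta_\delta)$, uniformly in $w$.
\end{proof}

\section{Proofs of the Main Results}\label{app:proofs}
\subsection{Limits and Surrogate Regret}
\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Let $P_k=\sum_{t\le T}\nu_{t,k}$. Divide Eq.~\eqref{eq:log} by $\eta_t$ and sum by parts. As $\log v_t$ is bounded and $1/\eta_t$ increases,
\begin{equation}\label{eq:balance}
\sum_{t\le T}(\tf_tz_t+\nu_t-\chi_t\one)=O(\sqrt T).
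\end{equation}

(i) Take the inner product with $w-u$. Lemma~\ref{lem:avg} and Eq.~\eqref{eq:law} give, almost surely,
\begin{equation}\label{eq:push}
\sum_k(1/K-w_k)P_k\ge\iota T-O(\sqrt{T\log T}).
\end{equation}
Round $t$ contributes at most $\frac12\|w-u\|_1$ to the left side. Its contribution is nonpositive unless $v_{t+1}\in\Gamma(w)$. This proves the bound. The claim about limits follows because $\Gamma(w)$ is closed.

(ii) Both $v_t$ and $v_{t+1}$ sum to one, so $\ip{v_t}{\log v_{t+1}-\log v_t}=O(\eta_t^2)$. Also $v_{t,k}=\delta+O(\eta_t)$ whenever $\nu_{t,k}>0$. Hence
\[
\chi_t=\ip{v_t}{\tf_tz_t}+\delta\textstyle\sum_k\nu_{t,k}+O(\eta_t).
\]
The inner product of Eq.~\eqref{eq:balance} with $w$ now yields
\[
R_T=-\sum_k(w_k-\delta)P_k+O(\sqrt T).
\]
By Eq.~\eqref{eq:push}, $\sum_kP_k\ge(\iota T-o(T))/(1/K-w_{\min})$, which gives the claim.

(iii) Choose $j$ with $w_j<1/K$ and $v^*\in\Gamma_j$. Apply Lemma~\ref{lem:one} to $G(v)=v^*-v$ with $\varepsilon=1/2$. The error vanishes at $v^*$ and is $\frac12$-Lipschitz. Thus $\ip{v^*-v}{F(v)}\ge\frac c2|v-v^*|^2$ on $\Gamma_j$. Since $\ip{v^*-v}\nu\ge0$, trajectories in $\Gamma_j$ satisfy
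\[
\tfrac d{ds}\mathrm{KL}(v^*\|v)=-\ip{v^*-v}{F+\nu}\le-\tfrac{c\delta}2\,\mathrm{KL}(v^*\|v),
\]
where we used $\mathrm{KL}(v^*\|v)\le|v-v^*|^2/\delta$. The set $\Lambda$ is invariant and lies in $\Gamma_j$ by Lemma~\ref{lem:pin}. Therefore $\Lambda=\{v^*\}$.
\end{proof}

\subsection{Universality}
\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Interiors and boundaries are relative to the affine hull of $\Gamma_j$.

\textit{(1) Extending the target.} Choose a smooth compact convex body $B\subset\operatorname{int}\Gamma_j$ with $N\subset\operatorname{int}B$, and a point $v^\circ\in\operatorname{int}B$. Let $W=B\setminus\operatorname{int}N$. Since $B$ is connected, each component of $W$ meets $\partial N$, so $H_0(W,\partial N)=0$. Under this condition, the critical points of index zero of a Morse function on a cobordism can be cancelled \cite[Theorem~8.1]{milnor}. Hence there is a smooth $g:W\to[0,1]$ with $g^{-1}(0)=\partial N$ and $g^{-1}(1)=\partial B$, whose finitely many critical points are interior, nondegenerate and of positive index. Extend $g$ by zero on $N$, and outside $B$ by the gauge
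\[
g(v)=\min\{r\ge0:v-v^\circ\in r(B-v^\circ)\}.
\]

Set $X=v^\circ-v$ outside $B$. On $W$, use a partition of unity to join a smooth extension of $X$ near $\partial N$, the field $v^\circ-v$ near $\partial B$, and $-\nabla g$ elsewhere. The first two fields strictly decrease $g$ on thin collars of these boundaries. We obtain a smooth field $X$ on $\Gamma_j$ that points strictly into $\Gamma_j$, $B$ and $N$ along their boundaries. Outside $\operatorname{int}N$ it satisfies $dg(X)<0$, one-sidedly on $\partial N$ and $\partial B$, except at the critical points. Near those points $X=-\nabla g$, so they are hyperbolic zeros with an unstable direction.

\textit{(2) Perturbation.} Let $\widetilde X$ be sufficiently $C^1$-close to $X$. It still points inward along the three boundaries. Near each critical point $p$ it has a hyperbolic zero $\tilde p$ with an unstable direction. Choose a diffeomorphism $\psi$, $C^2$-close to the identity and equal to it outside small balls around the critical points, with $\psi(\tilde p)=p$. Then $\psi_*\widetilde X-X$ is $C^1$-small and vanishes at each $p$. Since $|\nabla g(v)|\ge c_4|v-p|$ near $p$, we get $dg(\psi_*\widetilde X)<0$ on fixed punctured neighborhoods of the critical points. On the rest of $\Gamma_j\setminus\operatorname{int}N$ the same holds by compactness. Thus $\tilde g=g\circ\psi$ strictly decreases along $\widetilde X$ outside $N$, except at the points $\tilde p$.

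\textit{(3) Realization.} Let $G=H^{-1}X$. Apply Lemma~\ref{lem:one} for part (i), or Lemma~\ref{lem:many} for part (ii). Choose the accuracy so that $\widetilde X=c^{-1}H\Pi F$ is within $\varepsilon$ of $X$ and step (2) applies. By Lemma~\ref{lem:pin}, $\Lambda\subset\Gamma_j$, and $\Phi$ restricted to $\Gamma_j$ is the flow of $c\widetilde X$.

Suppose $\tilde g(\Lambda)$ contains a value $y>0$ that is not critical for $g$. Then $U=\Lambda\cap\{\tilde g<y\}$ satisfies $\Phi_1(\overline U)\subset U$ and is neither empty nor all of $\Lambda$. This contradicts Lemma~\ref{lem:flow}(b). The connected set $\tilde g(\Lambda)$ is therefore finite, hence a single value. If this value is positive, invariance and connectedness force $\Lambda=\{\tilde p\}$ for some $p$. By Lemma~\ref{lem:unstable}, this has probability zero. So $\Lambda\subset N$, and $\Lambda=\Phi_1(\Lambda)\subset\operatorname{int}N$. The tracking statement follows from Eq.~\eqref{eq:apt} and the continuity of $\Phi$. Persistence holds because realization is an open condition.
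\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cycle}]
Let $N$ be a thin tube around the curve, with an angle $\vartheta$ and a transverse coordinate $x$ in a ball. Let $X$ be the field $\dot\vartheta=1$, $\dot x=-x$, and apply Theorem~\ref{thm:universal}(i). For $\widetilde X$ close to $X$ in $C^1$, the return map to $\{\vartheta=0\}$ is a contraction. The only nonempty invariant subset of $N$ is then one periodic orbit, which winds once around the tube. So $\Lambda$ is this orbit. By Eq.~\eqref{eq:apt}, the angle eventually advances by an amount in $[c/2,2c]$ per unit of clock time, and $s_T=\Theta(\sqrt T)$.
\end{proof}

\subsection{At Most Three Aspects}\label{app:three}
\begin{proof}[Proof of Theorem~\ref{thm:three}]
For $K=2$, Eq.~\eqref{eq:law} gives $F_2<0<F_1$, and Lemma~\ref{lem:pin} applies. Let $K=3$, outside the stated exception. By Eq.~\eqref{eq:law} there are no interior rest points. By analyticity there are finitely many on each edge.

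\textit{(1) A first integral.} On the open simplex, let $Y_k=v_k(F_k-\ip vF)$ be the field without floors. In the plane with coordinates $\log v$ modulo $\one$, this field is bounded. The linear function $L=\ip{w-u}{\log v}$ increases along it at rate at least $\iota$. Each orbit of $Y$ thus crosses the line $\{L=0\}$ exactly once, and transversally. Let $I(v)\in\mathbb R$ be the position of the crossing. Then $I$ is smooth, its level sets are the orbits of $Y$, and $\ker dI=\mathbb RY$.

Trajectories satisfy $\dot v=Y+\delta\sum_k\nu_k(e_k-v)$. At almost every time, one of three cases holds. In the interior, $\dot v=Y$. At a vertex, $\dot v=0$. Inside an edge $\Gamma_k$ we have $\dot v_k=0$, which forces $Y_k\le0$ and
\[
\dot v=Z:=Y-Y_k(e_k-v)/(1-\delta).
\]

\textit{(2) Regular chords avoid $\Lambda$.} Call $y$ regular if it is not the value of $I$ at a vertex, a rest point, or a point where $Y$ is tangent to an edge. By Sard's theorem on the edges, almost every $y$ is regular. For regular $y$, each component $C$ of $\{I=y\}\cap\Delta_\delta$ is an arc that enters the triangle transversally, runs through the interior, and leaves transversally at a point $q$. It cuts the triangle in two.

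As $q$ is not a rest point, $Z(q)\ne0$. By transversality $dI(Z(q))\ne0$, and we may assume it is positive. Near $q$, the function $I$ is then nondecreasing along trajectories. It exceeds $y$ immediately on the trajectory from $q$, since otherwise that trajectory would follow $Y$ out of the triangle. Let $A$ be the component of $\Delta_\delta\setminus C$ on which $I>y$ near $q$.

A trajectory starting in $A$ never reaches $C$. It cannot first do so at $q$, because $I$ is nondecreasing there. It cannot first do so at another point of $C$, because near such a point $\dot v=Y$ almost everywhere and $I$ is constant. Trajectories starting on $C$ move to $q$ and enter $A$ within a bounded time. So $\Phi_S(A\cup C)\subset A$ for some $S$. Lemma~\ref{lem:flow}(b), with $U=A\cap\Lambda$, gives $\Lambda\cap C=\varnothing$.

\textit{(3) Convergence.} The interval $I(\Lambda)$ contains no regular value, so it is a point. Hence $\Lambda$ is a point or an arc of a single orbit of $Y$, parametrized by $L$. Along trajectories in $\Lambda$, the velocity is parallel to $Y$. If it equals $Z\ne0$, then $Y$ is tangent to the edge, and so $Z=Y$. Thus $\dot v\in\{0,Y\}$, and $L$ is nondecreasing. If $\Lambda$ were an arc, it would contain a point $p$ that is not a rest point. Then $U=\Lambda\cap\{L>L(p)\}$ would contradict Lemma~\ref{lem:flow}(b). So $\Lambda$ is a point.
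\end{proof}

To see that the exception has measure zero, fix $i\ne l$ and a profile $v$, and vary only the memberships. The number $F_i(v)-F_l(v)$ is analytic in them. Give all sentences of one product the membership $\phi$ and all other sentences $\phi'$, with $\ip w{\phi-\phi'}\ne0$ and $\ip{e_i-e_l}{\phi-\phi'}\ne0$. Then $F$ is a nonzero multiple of $\phi-\phi'$, so this analytic function is not identically zero.

\paragraph{Scope of the results.}
Theorem~\ref{thm:limits}(i)--(ii) holds for every informative catalogue. The constructions use designed catalogues, and we do not claim that cycles occur on the Amazon data of \cite{roy}. The speed $c$ may be small, and Theorem~\ref{thm:universal}(ii) uses many sentences with equal memberships. We do not treat the deterministic MMR extractor or the running-mean baseline.

\end{document}
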